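\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\makeatletter
\renewcommand{\@seccntformat}[1]{\csname the#1\endcsname.\enspace}
\makeatother
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\begin{center}
{\bf A short proof of minimaxity for Bayes estimators of a normal mean with an uncertain lower bound}\\[0.2cm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{center}
{\sc Summary}
\end{center}
{\small
Marchand and Nicoleris (2018) showed that certain hierarchical Bayes estimators of a normal mean $\theta$ dominate the unbiased estimator for $\theta \geq 0$ under squared error loss, and hence are minimax. We obtain their theorem from one integration by parts and one linear equation. The outcome is an exact formula for the gain in risk as a sum of two nonnegative terms. No sign change argument is needed, nor any monotonicity or convexity property of the inverse Mills ratio.}

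\section{Introduction}

Let $X \sim N(\theta,\sigma^2)$ with $\sigma>0$ known, and suppose that $\theta \geq 0$ is to be estimated with loss $(d-\theta)^2$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $R=\phi/\Phi$ for the inverse Mills ratio. This note is about the estimators
\begin{equation}
\label{deltac}
\delta_c(X) \,=\, X + c\,\sigma\, R(cX/\sigma)\,, \qquad 0 \leq c \leq 1\,.
\end{equation}
At the two ends are $\delta_0(X)=X$ and the estimator $\delta_1$ of Katz (1961), both long known to be minimax. Marchand and Nicoleris (2018) derived the intermediate ones as generalized Bayes estimators when the lower bound is itself uncertain: a flat prior for $\theta$ on $[\alpha,\infty)$, with $\alpha \sim N(0,\sigma_\alpha^2)$, leads to $c=\sigma/\sqrt{\sigma^2+\sigma_\alpha^2}$. Their main result (Theorem 3.3) is that $\delta_c$ dominates $X$ on $[0,\infty)$, and is therefore minimax, for every $c \in (0,1]$.

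Their proof, the only one we know of, starts from Stein's unbiased estimate of the difference in risks and has two parts. The first uses shape properties of $R$ and the variation diminishing property of the normal family (Karlin, 1957; Brown, Johnstone and MacGibbon, 1981) to reduce the problem to $\theta=0$. The second differentiates in $c$, appeals to the known risk of $\delta_1$ at $0$, and verifies by cases an inequality involving $R(s)$ and $R(-s)$.

We keep their starting ingredients, Stein's identity and the formula for $R'$, and dispense with both parts. The observation is that Stein's identity, applied to the cross term in the risk, gives an expression in which the same cross term reappears. Solving for it makes the sign of the difference in risks evident for all $\theta \geq 0$ and all $c \in (0,1]$ at once. For $c=1$ the resulting formula is the known one for the risk of Katz's estimator, so the argument can be viewed as an extension of that formula.

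Section 2 records the standard facts that are used, with their proofs. Section 3 contains the theorem, its proof and some consequences, and Section 4 closes the note.

\section{Preliminaries}

Since $\phi'(t)=-t\phi(t)$, the quotient rule gives
\begin{equation}
\label{ode}
R'(t) \,=\, -R^2(t) - t\,R(t)\,.
\end{equation}
Integration by parts gives the identity of Stein (1981),
\begin{equation}
\label{stein}
E_\theta[(X-\theta)\,g(X)] \,=\, \sigma^2\, E_\theta[g'(X)]\,,
\end{equation}
for continuously differentiable $g$ such that $g$ and $g'$ grow at most exponentially. From $\Phi(t) \geq \int_0^1 \phi(t-u)\,du \geq \phi(t)\,e^{-|t|-1/2}$ we get $0<R(t)\leq e^{|t|+1/2}$. Together with (\ref{ode}), this shows that (\ref{stein}) applies in Section 3 and that all expectations there are finite.

To pass from dominance to minimaxity, one needs the classical fact that $X$ is minimax on $[0,\infty)$. Marchand and Nicoleris quote it from Katz (1961); see Marchand and Strawderman (2012) for a general version. We include the usual limiting Bayes argument only to keep the note self-contained.

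\begin{lemma}
\label{minimaxrisk}
Every estimator $\delta$ satisfies $\sup_{\theta \geq 0} E_\theta[(\delta(X)-\theta)^2] \geq \sigma^2$.
\end{lemma}

\noindent {\bf Proof.} By rescaling, let $\sigma=1$. Take the prior $\theta=nV$ and write $X=nV+Z$, with $V$ standard exponential and $Z\sim N(0,1)$ independent. The posterior distribution is $N(X-1/n,1)$ truncated to $[0,\infty)$. Its variance is $v(X-1/n)$, where $v(y)=\mathrm{Var}(Z \mid Z \geq -y) \to 1$ as $y\to\infty$. The supremum is at least the Bayes risk $E[v(nV+Z-1/n)]$ for each $n$, and the lower limit of these risks as $n \to \infty$ is at least $1$ by Fatou's lemma. \qed

\section{Risk and minimaxity of the estimators $\delta_c$ for $\theta \geq 0$}

Here is the theorem of Marchand and Nicoleris, along with the formula that proves it.

\begin{theorem}
\label{main}
Let $X \sim N(\theta,\sigma^2)$, $c \in (0,1]$ and $g(x)=c\,\sigma R(cx/\sigma)$, so that $\delta_c(X)=X+g(X)$. For every $\theta \in \mathbb{R}$,
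\begin{equation}
\label{risk}
E_\theta[(\delta_c(X)-\theta)^2] \,=\, \sigma^2 \,-\, \frac{1-c^2}{1+c^2}\, E_\theta[g^2(X)] \,-\, \frac{2c^2\,\theta}{1+c^2}\, E_\theta[g(X)]\,.
\end{equation}
Consequently, on the parameter space $\theta \geq 0$, the estimator $\delta_c$ dominates $X$ and is minimax. Its risk is strictly smaller than that of $X$ unless $c=1$ and $\theta=0$.
\end{theorem}

\noindent {\bf Proof.} Put $B=E_\theta[(X-\theta)g(X)]$, so that the risk of $\delta_c$ is $\sigma^2+E_\theta[g^2(X)]+2B$. By (\ref{ode}),
$$ \sigma^2 g'(x) \,=\, -g^2(x)-c^2x\,g(x) \,=\, -g^2(x)-c^2\theta\, g(x)-c^2(x-\theta)\,g(x)\,. $$
Take expectations. The left side gives $B$ by (\ref{stein}), and the last term gives $-c^2B$. Hence
\begin{equation}
\label{cross}
(1+c^2)\,B \,=\, -E_\theta[g^2(X)] - c^2\theta\, E_\theta[g(X)]\,,
\end{equation}
and substituting for $B$ yields (\ref{risk}). Since $g>0$, both terms subtracted in (\ref{risk}) are nonnegative for $\theta \geq 0$. The first is positive if $c<1$, and the second is positive if $\theta>0$. As $X$ has constant risk $\sigma^2$, this proves dominance, and minimaxity follows from Lemma \ref{minimaxrisk}. \qed

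\begin{remark}
Marchand and Nicoleris also note that, for $0<c<1$, the improvement on $X$ extends to $[\theta_0(c),\infty)$ for some $\theta_0(c)<0$, and that $\delta_c$ is better than $\delta_1$ at and near $\theta=0$. Both facts follow from (\ref{risk}). Indeed, at $\theta=0$ the risk of $\delta_c$ is below $\sigma^2$ while that of $\delta_1$ equals $\sigma^2$, and the risks are continuous in $\theta$ by dominated convergence.
\end{remark}

\begin{remark}
\label{multiples}
The derivation of (\ref{cross}) is valid for every $c>0$. For real $k$, the risk $\sigma^2+k^2E_\theta[g^2(X)]+2kB$ of $X+k\,g(X)$ therefore equals
$$ \sigma^2 \,-\, k\Big(\frac{2}{1+c^2}-k\Big) E_\theta[g^2(X)] \,-\, \frac{2kc^2\,\theta}{1+c^2}\,E_\theta[g(X)]\,. $$
This estimator is thus minimax on $[0,\infty)$ if and only if $0 \leq k \leq 2/(1+c^2)$, necessity being seen at $\theta=0$. With $k=1$, we find that the range of $c$ in Theorem \ref{main} is sharp: $\delta_c$ is not minimax for any $c>1$.
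\end{remark}

\begin{example}
For $c=1$, formula (\ref{risk}) reduces to the known expression $\sigma^2-\sigma\theta\,E_\theta[R(X/\sigma)]$ for the risk of Katz's estimator. If that estimator is computed with a possibly incorrect standard deviation $s>0$, it becomes $X+sR(X/s)$. This is the case $c=\sigma/s$, $k=1/c^2$ of Remark \ref{multiples}, so it is minimax exactly when $s \leq \sigma$. The effect of such a misspecification was studied by Maruyama and Iwasaki (2005). We have not been able to compare their calculations with (\ref{cross}), and we claim no novelty for this family, which has only $\delta_1$ in common with (\ref{deltac}).
\end{example}

\section{Concluding Remarks}

Apart from integrability, the proof of dominance uses just two facts about $g$: it is positive, and it solves $\sigma^2g'=-g^2-c^2xg$. The unbiased estimate of the difference in risks, $g^2+2\sigma^2g'=-g\,(g+2c^2x)$, takes both signs, which is why a proof based on it calls for further analysis. Formula (\ref{risk}) replaces it by an integrand that has the same expectation but is allowed to depend on $\theta$. That integrand is nonpositive at every $x$ whenever $\theta \geq 0$ and $0<c \leq 1$.

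\end{document}
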